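\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\usepackage[margin=1.15in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\PP}[1]{\mathbb{P}\left\{{#1}\right\}}
\newcommand{\PPst}[2]{\mathbb{P}\left\{{#1}\ \middle|\ {#2}\right\}}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}
\newcommand{\muh}{\widehat{\mu}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\sh}{\widehat{s}}
\newcommand{\lh}{\widehat{\ell}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\covj}{\operatorname{cov}^{\textnormal{jack}}}
\newcommand{\covp}{\operatorname{cov}^{\textnormal{jack+}}}

\title{A square-root law for the reliability of the jackknife\\ in convex regression with noisy responses}
\author{Claude}
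\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The jackknife and the jackknife+ use $n$ leave-one-out residuals in place of an independent test set. We determine how reliable this substitution is for regression with a smooth convex loss and an arbitrary convex penalty. We assume i.i.d.~data whose noise density lies between two fixed positive envelopes, as it does for Gaussian noise. The covariate distribution, the dimension and the regression function are unrestricted, and stability is not assumed. Consider the event that the training-conditional coverage of either method misses its target by a fixed amount, although nearly all leave-one-out residuals are bounded and nearly all training residuals have magnitude at least $\tau\leq 1$. We prove that this event has probability at most $C\exp(-c\sqrt{n\tau})$. The guarantee therefore survives an arbitrary data-driven choice among $\exp(o(\sqrt{n\tau}))$ convex algorithms. The exponent is sharp for $\tau$ between $\mathrm{polylog}(n)/n$ and a small constant. We construct strongly convex penalties that attain it, and a list of $\exp(C\sqrt{n\tau})$ such penalties among which the shortest jackknife interval has coverage close to zero. For training residuals of constant size, $n$ leave-one-out residuals thus give, in the worst case, the protection against selection of a holdout set of size of order $\sqrt n$.
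\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D$ be a training set of i.i.d.~pairs $(X_i,Y_i)\in\R^d\times\R$, $i=1,\dots,n$, and let $(X_{n+1},Y_{n+1})$ be an independent test pair with the same law. An algorithm produces a fit $\muh$ from $D$, and a fit $\muh_{-i}$ when the $i$th pair is withheld. The jackknife prediction interval is
\[\muh(X_{n+1})\pm\Big(\textnormal{the $(1-\alpha)$ quantile of }|Y_i-\muh_{-i}(X_i)|,\ i=1,\dots,n\Big).\]
\citet{barber2021} showed that this interval can have coverage zero. They introduced the jackknife+, whose coverage is at least $1-2\alpha$ for every symmetric algorithm, and they proved that slightly inflated versions of both methods have coverage of nearly $1-\alpha$ or more when the algorithm is out-of-sample stable.

These guarantees average over the training set, and they concern a single algorithm. In applications one tries many penalties, kernels and feature sets, keeps a promising one, and reports the interval built from its leave-one-out residuals. The search is seldom repeated inside each leave-one-out fit. What matters then is the probability that a given candidate is misleading, meaning that its coverage conditional on $D$ is far from $1-\alpha$. The reciprocal of this probability is the number of candidates that a union bound allows us to try. For an independent holdout set of size $n$, the probability is exponentially small in $n$. How small is it for $n$ leave-one-out residuals?

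We answer this question for algorithms that minimize a smooth convex loss plus a convex penalty, assuming that the noise in the response has a density between two fixed positive envelopes. We allow the algorithm to overfit heavily. The amount of overfitting is measured by a number $\tau\leq1$ such that nearly all training residuals have magnitude at least $\tau$. Among fits whose leave-one-out residuals are nearly all bounded, the worst-case probability of being misled is
\[\exp\big(-\Theta(\sqrt{n\tau})\big).\]
The upper bound (Theorem~\ref{thm:main}) holds for every covariate distribution and every dimension, and the quantities in it that depend on the algorithm are observed. The matching lower bound (Theorem~\ref{thm:lower}) holds for $\tau$ between $\mathrm{polylog}(n)/n$ and a small constant. It hides an error-correcting code inside a strongly convex penalty, so that on rare training sets the leave-one-out fits reconstruct the responses that were withheld from them.

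\subsection{Background}

For holdout methods, exponential bounds on training-conditional coverage were given by \citet{vovk2012}. No such bound exists for the jackknife+ with an arbitrary algorithm: \citet{bian2023} construct one whose conditional coverage is nearly zero with probability close to $\alpha$. Positive results for leave-one-out intervals have been obtained by assuming stability \citep{steinberger2023,amann2023,liang2023,pournaderi2024}. A separate literature proves the accuracy of leave-one-out risk estimates for penalized regression under conditions on the design \citep{homrighausen2012,rad2020,zou2024}. We compare with these results in Section~\ref{sec:comparison}. The danger of overfitting a cross-validation criterion by searching over many models has long been recognized \citep{ng1997,cawley2010}.

\subsection{Notation}

A \emph{convex algorithm} is specified by a nonempty convex set $\mathcal F$ of functions $\R^d\to\R$, a convex penalty $\Pen:\mathcal F\to[0,\infty)$, and a convex loss $\rho:\R\to[0,\infty)$ with $\rho(0)=0$ and with a $1$-Lipschitz derivative. Given any data set $S$, it returns a minimizer of
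\begin{equation}\label{eqn:objective}
\sum_{(x,y)\in S}\rho\big(y-f(x)\big)+\Pen(f),\qquad f\in\mathcal F.
\end{equation}
We assume that minimizers exist, and that the fits and the minimum value are measurable. Ties may be broken in any way. The triple $(\mathcal F,\Pen,\rho)$ may depend on $n$ but not on the data, and the same triple is used for $\muh$ and for each $\muh_{-i}$. Examples include the Lasso, kernel ridge regression, nuclear norm and total variation penalties, and isotonic regression, each with the squared loss $\rho(t)=t^2/2$ or the Huber loss.

We write
\[r_i=\rho'\big(Y_i-\muh(X_i)\big),\qquad R_i=Y_i-\muh_{-i}(X_i).\]
We call $r_i$ the \emph{training residual}; for the squared loss it is the usual one. The $R_i$ are the signed leave-one-out residuals.

Let $k_\alpha=\lceil(1-\alpha)(n+1)\rceil$, and let $\qh_\alpha$ be the $k_\alpha$th smallest of the $|R_i|$. The jackknife interval at $x$ is $\muh(x)\pm\qh_\alpha$. The jackknife+ interval runs from the $k_\alpha$th largest of the values $\muh_{-i}(x)-|R_i|$ to the $k_\alpha$th smallest of the values $\muh_{-i}(x)+|R_i|$. Both intervals equal $\R$ if $k_\alpha>n$. We denote their probabilities of containing $Y_{n+1}$, conditional on $D$, by $\covj_\alpha(D)$ and $\covp_\alpha(D)$.

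\section{The square-root law}\label{sec:results}

Our one distributional assumption is that $Y$ given $X=x$ has a density satisfying
\begin{equation}\label{eqn:noise}
p_-\big(y-m(x)\big)\ \leq\ p(y\mid x)\ \leq\ p_+\big(y-m(x)\big).
\end{equation}
Here $m$ is an arbitrary measurable function, $p_-$ is continuous and strictly positive, and $p_+$ is integrable with $\bar p=\sup p_+<\infty$. For example, \eqref{eqn:noise} holds if $Y=m(X)+\sigma(X)\xi$, where $\sigma$ is bounded above and away from zero and $\xi$ is independent Gaussian, Laplace or Cauchy noise. The function $m$ need not belong to $\mathcal F$.

\subsection{A guarantee for every convex algorithm}

The guarantee involves two observed quantities, the fractions of small training residuals and of large leave-one-out residuals:
\[\sh_\tau=\frac1n\sum_{i=1}^n\One{|r_i|<\tau},\qquad \lh_M=\frac1n\sum_{i=1}^n\One{|R_i|>M}.\]

\begin{theorem}\label{thm:main}
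For any $\delta\in(0,1)$ and $M\geq1$ there are constants $c,C>0$, depending only on $\delta,M,p_-,p_+$, with the following property. For every distribution satisfying~\eqref{eqn:noise}, every convex algorithm, every $n\geq2$ and every $\tau\in(0,1]$, both of the statements below hold with probability at least $1-Ce^{-c\sqrt{n\tau}}$.
\begin{enumerate}
\item[(a)] For all intervals $J\subseteq[-M,M]$,
\[\PPst{Y_{n+1}-\muh(X_{n+1})\in J}{D}\ \geq\ \frac1n\sum_{i=1}^n\One{R_i\in J}-\delta-C\sh_\tau.\]
\item[(b)] The conditional out-of-sample instability satisfies
\[\frac1n\sum_{i=1}^n\PPst{|\muh(X_{n+1})-\muh_{-i}(X_{n+1})|>\delta}{D}\ \leq\ \delta+3\lh_M+C\sh_\tau.\]
\end{enumerate}
\end{theorem}

\noindent We prove this theorem in Section~\ref{sec:proof}. The remaining proofs are in Appendix~\ref{sec:appendix}. The next corollary gives the consequences for prediction intervals, which need no inflation.

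\begin{corollary}\label{cor:coverage}
On the event of Theorem~\ref{thm:main}, the following hold for all $\alpha\in(0,1)$. If $\qh_\alpha\leq M$, then $\covj_\alpha(D)\geq1-\alpha-\delta-C\sh_\tau$. Moreover, with $\Delta=\delta+3\lh_M+C\sh_\tau$,
\begin{align*}
\big|\covj_\alpha(D)-(1-\alpha)\big|&\leq2\Delta+1/n,\\
\big|\covp_\alpha(D)-(1-\alpha)\big|&\leq2\Delta+2\sqrt\Delta+2\bar p\,\delta+1/n.
\end{align*}
\end{corollary}

\noindent A substantial coverage error is thus almost always accompanied by a visible warning: many training residuals are tiny, or many leave-one-out residuals are large. For instance, \citet[Section 7]{barber2021} observe that the jackknife fails for least squares at $d=n$, and there every training residual is zero.

\begin{remark}
The lower envelope in~\eqref{eqn:noise} cannot simply be dropped, as a variant of the example in \citet[Theorem 2]{barber2021} shows. Let $X$ be nonatomic and $Y$ be independent and uniform on $[1,2]$. Use the squared loss, the class of nonpositive functions, and no penalty. Any function in this class that vanishes on the training covariates is a minimizer. Let the fit equal $-3$ elsewhere when the sample size is $n$, and $0$ elsewhere for other sample sizes. All $r_i$ and $R_i$ then lie in $[1,2]$, but the test error is at least $4$.
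\end{remark}

\subsection{A matching worst case}

It is natural to ask whether the square root in Theorem~\ref{thm:main} can be removed. It cannot, even for least squares with a strongly convex penalty, where all fits are unique. We say that an algorithm is \emph{$\lambda$-strongly convex} if it returns $x\mapsto x^\top\widehat\beta$, where $\widehat\beta$ minimizes
\[\frac12\sum_{(x,y)\in S}(y-x^\top\beta)^2+\Pen(\beta)\quad\textnormal{over }\beta\in\R^d,\]
and $\Pen(\beta)-\frac\lambda2\|\beta\|^2$ is convex. Throughout, $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:lower}
For any $\alpha,\eps\in(0,1)$ there are $\lambda_0,C,n_0>0$ such that the following holds for $n\geq n_0$ and $(\log n)^7/n\leq\lambda\leq\lambda_0$. Let $d=n^3$, let $X$ be uniform on the standard basis of $\R^d$, and let $Y\sim\mathcal N(0,1)$ be independent of $X$.
\begin{enumerate}
\item[(a)] There is a $\lambda$-strongly convex algorithm for which, with probability at least $e^{-C\sqrt{n\lambda}}$,
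\[\qh_\alpha\leq\eps,\qquad\covj_\alpha(D)\leq\eps,\qquad\covp_\alpha(D)\leq\eps,\]
while $|r_i|\geq8\lambda|Y_i|$ and $|R_i|\leq|Y_i|$ for all $i$.
\item[(b)] There is a list of at most $e^{C\sqrt{n\lambda}}$ such algorithms for which the shortest of their jackknife intervals has marginal coverage at most $\eps$.
\end{enumerate}
\end{theorem}

\noindent In part (a), take $M$ large and take $\tau$ to be a small multiple of $\lambda$. Then $\lh_M$ and $\sh_\tau$ are as small as we wish, outside an event whose probability is exponentially small in $n$. Neither diagnostic detects the failure, so the exponent in Theorem~\ref{thm:main} is optimal up to a constant factor in this range.

For strongly convex algorithms we can eliminate $\sh_\tau$ and state the two bounds together.

\begin{corollary}\label{cor:exact}
Fix $\alpha\in(0,1)$, $\delta\in(0,1-\alpha)$ and $M\geq1$. There are $c,C,\lambda_0,n_0>0$ such that, for $n\geq n_0$ and $(\log n)^7/n\leq\lambda\leq\lambda_0$,
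\[e^{-C\sqrt{n\lambda}}\ \leq\ \sup\ \PP{\qh_\alpha\leq M\textnormal{ and }\covj_\alpha(D)\leq1-\alpha-\delta}\ \leq\ e^{-c\sqrt{n\lambda}}.\]
The supremum is over all dimensions, all $\lambda$-strongly convex algorithms, and all distributions with $\|X\|\leq1$ and $Y\mid X\sim\mathcal N(m(X),1)$ for some $m$.
\end{corollary}

\section{Coverage after model selection}\label{sec:selection}

Suppose that a list of $H_n$ convex algorithms is fixed in advance. We choose one of them by any rule that looks at $D$, and we compute its jackknife or jackknife+ interval as though it had been the only candidate. By a union bound, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:coverage} hold for the chosen algorithm with probability at least $1-CH_ne^{-c\sqrt{n\tau}}$. Letting $n\to\infty$, then $M\to\infty$, then $\delta\to0$ gives the following.

\begin{corollary}\label{cor:selection}
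Let the dimension, the distribution and the list vary with $n$, with~\eqref{eqn:noise} holding for fixed $p_-,p_+$. Let $\tau_n\in(0,1]$ satisfy $\log(2H_n)=o(\sqrt{n\tau_n})$. Suppose that for the chosen algorithm $\sh_{\tau_n}\to0$ in probability and $\lim_{M\to\infty}\limsup_n\E\lh_M=0$. Then $\covj_\alpha(D)$ and $\covp_\alpha(D)$ converge in probability to $1-\alpha$, uniformly in $\alpha$.
\end{corollary}

\noindent When the training residuals are of constant size, $\tau_n$ may tend to zero arbitrarily slowly, so $\log H_n=o(\sqrt n)$ is enough. This allows tuning $o(\sqrt n/\log n)$ hyperparameters on grids of polynomial size. It also allows picking $o(\sqrt n/\log d)$ features by any procedure before running a convex algorithm on them. Theorem~\ref{thm:lower}(b) shows that $o(\sqrt n)$ cannot be replaced by a large multiple of $\sqrt n$.

\section{Comparison to existing results}\label{sec:comparison}

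The table lists the worst-case probability that conditional coverage falls short of its target by a fixed amount. The last row is subject to~\eqref{eqn:noise}, to the two diagnostics being small, and, for the lower bound, to the range of $\tau$ given above.

\begin{center}
\begin{tabular}{l|l|c}
Method&Algorithm&Probability of failure\\
\hline
Holdout set of size $n$&Any&$e^{-\Theta(n)}$\\
Jackknife&Any&Can equal $1$\\
Jackknife+&Any&Can be $\approx\alpha$\\
Jackknife and jackknife+&Convex&$e^{-\Theta(\sqrt{n\tau})}$
\end{tabular}
\end{center}

Exponential bounds for stable algorithms are usually derived from uniform stability \citep{bousquet2002,feldman2019,bousquet2020}, and \citet{pournaderi2024} take this route to conditional coverage. For a $\lambda$-strongly convex algorithm with $\|X\|\leq1$, the usual uniform stability parameter is of order $1/\lambda$ in our normalization. Such bounds are therefore uninformative throughout the range of Corollary~\ref{cor:exact}. The case of constant $\lambda$ is of practical interest: after rescaling, it describes ridge regression with $d\asymp n$ bounded features and a penalty of order $n\|\beta\|^2$.

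The results of \citet{steinberger2023}, \citet{amann2023} and \citet{liang2023} apply to general algorithms, with stability as a hypothesis. In Theorem~\ref{thm:main}, stability is part of the conclusion. \citet{rad2020} and \citet{zou2024} bound the mean squared error of leave-one-out risk estimates when $d\asymp n$. The latter paper obtains the rate $1/n$ for nonsmooth penalties, assuming Gaussian features and a ridge component. \citet{bellec2026} studies approximate leave-one-out for general convex penalties, and \citet{avelin2022} prove concentration of leave-one-out estimates under a logarithmic Sobolev inequality for the data together with stability conditions. Several of these results are more precise than ours about typical errors, and some cover binary responses, which we do not. To our knowledge, none gives an exponential bound for arbitrary covariates and penalties, or identifies the exponent $\sqrt{n\tau}$.

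\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Subtracting $m$ from the responses and from the functions in $\mathcal F$, we may take $m=0$. We may also assume that $n\tau$ exceeds any given constant, since otherwise the claim is trivial for large $C$. Constants $c,C$ may change between lines. They never depend on $n$, $\tau$, the algorithm, or the distribution other than through $p_\pm$. We call an event \emph{likely} if it has probability at least $1-Ce^{-c\sqrt{n\tau}}$.

For a data set $S$, we write $S_{-j}$ for $S$ without its $j$th point and $S+(x,t)$ for $S$ with a point added. The operator $\E_j$ integrates over $Y_j$ given $X_j$, with everything else fixed. Lipschitz constants of functions of $S$ refer to the vector of responses, with the covariates fixed.

The proof has five steps.
\begin{itemize}
\item Step 1: we bound functions of a prediction above and below by quantities that are $O(1/\sqrt\tau)$-Lipschitz.
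\item Step 2: we show that tilting the distribution by such a quantity, with strength $c\sqrt{n\tau}$, leaves a typical response nearly independent of the other points.
\item Step 3: we use this to bound a leave-one-out average by a statistic of the training residuals.
\item Step 4: we compare that statistic with the corresponding test average, by deleting points one at a time.
\item Step 5: we choose test functions to obtain (a) and (b).
\end{itemize}

\paragraph{Step 1: Lipschitz envelopes for predictions}
Let $F(S)$ be the minimum value of~\eqref{eqn:objective}, and define the cost of adding a point,
\[V_{S,x}(t)=F\big(S+(x,t)\big)-F(S).\]
Part (iv) of the next lemma is a form of the leave-one-out lemma of \citet{craven1979}.

\begin{lemma}\label{lem:convex}
For every convex algorithm the following hold.
\begin{enumerate}
\item[(i)] $F$ is convex and differentiable in the responses. Its gradient is the vector $r$ of training residuals, and $r$ is $1$-Lipschitz.
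\item[(ii)] $V_{S,x}$ is convex and nonnegative, and it vanishes at $f(x)$ for every minimizer $f$ for $S$. Its derivative $\psi_{S,x}(t)$ is the training residual of $(x,t)$ in $S+(x,t)$.
\item[(iii)] For fixed $x$ and $t$, the function $S\mapsto\sqrt{2V_{S,x}(t)}$ is $1$-Lipschitz.
\item[(iv)] Let $f$ be a minimizer for $S$, and let $S^\circ=S+(x_0,f(x_0))$. Then $f$ is a minimizer for $S^\circ$, the training residuals of $S^\circ$ are those of $S$ together with a zero, and $V_{S^\circ,x}\geq V_{S,x}$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
The objective is jointly convex in $f$ and the response vector $y$, so $F$ is convex in $y$. Evaluating the objective for $y+v$ at a minimizer for $y$ gives
\begin{equation}\label{eqn:smooth}
F(y+v)\leq F(y)+r^\top v+\|v\|^2/2.
\end{equation}
A convex function with this property at every point has gradient $r$, and its gradient is $1$-Lipschitz \citep[Theorem 2.1.5]{nesterov2004}. This proves (i).

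Adding a point never decreases $F$, and adding $(x,f(x))$ does not change the objective at $f$. Together with (i), these two facts give (ii) and (iv).

For (iii), view $V=V_{S,x}(t)$ as a function of the responses $y$ of $S$. Apply~\eqref{eqn:smooth} to its first term and convexity to its second, obtaining
\[0\leq V(y+v)\leq V(y)+\nabla V(y)^\top v+\|v\|^2/2.\]
The choice $v=-\nabla V(y)$ shows that $\|\nabla V(y)\|^2\leq2V(y)$. Substituting this back gives $2V(y+v)\leq\big(\sqrt{2V(y)}+\|v\|\big)^2$.
\end{proof}

Let $\eps\in(0,1]$ be a constant, to be chosen in Step 3. For a function $a:\R\to[0,1]$, define
\begin{align*}
a^+(S,x)&=\sup_{t\in\R}\Big\{a(t)-\min\Big(\frac{2V_{S,x}(t)}{\eps\tau},1\Big)\Big\},\\
a^-(S,x)&=\inf_{t\in\R}\Big\{a(t)+\min\Big(\frac{2V_{S,x}(t)}{\eps\tau},1\Big)\Big\}.
\end{align*}
By Lemma~\ref{lem:convex}(iii), both are $2/\sqrt{\eps\tau}$-Lipschitz in $S$. By parts (ii) and (iv), for every minimizer $f$ for $S$,
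\begin{equation}\label{eqn:sandwich}
0\leq a^-(S,x)\leq a\big(f(x)\big)\leq a^+(S,x)\leq1,\qquad a^-(S,x)\leq a^-(S^\circ,x).
\end{equation}

\paragraph{Step 2: exponential tilting}
In this step $S$ consists of $N$ i.i.d.~points. We call a function $z(S)$ \emph{$A$-regular} if $|z|\leq A$ and $z$ is $A/\sqrt\tau$-Lipschitz.

\begin{lemma}\label{lem:tilt}
Given $A,L\geq1$ and $\eta\in(0,1)$, there are $c_0\in(0,1]$ and $N_0$ such that the following holds for $N\geq N_0$ and $0<\theta\leq c_0\sqrt{N\tau}$. If $z$ is $A$-regular and $\chi=e^{\theta z}$, then there are functions $\chi_j\geq0$, with $\chi_j$ not depending on $Y_j$, such that
\[\chi_j\leq\min_{|t|\leq L}\chi\big(S\textnormal{ with $Y_j$ replaced by }t\big),\qquad\frac1N\sum_{j=1}^N\E|\chi-\chi_j|\leq\eta\,\E\chi.\]
\end{lemma}

\begin{proof}
Choose $L'\geq L$ with $\int_{|t|>L'}p_+\leq\eta/8$, and let $b'=\min_{|t|\leq L'}p_-(t)$. Define $\chi_j$ as the minimum of $\chi$ over $|Y_j|\leq L'$, and write $Z=\E\chi$.

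When $|Y_j|\leq L'$, we have $|\chi-\chi_j|\leq\int_{-L'}^{L'}|\partial_j\chi|\,dy_j\leq\E_j|\partial_j\chi|/b'$. Almost everywhere,
\[\frac1N\sum_j|\partial_j\chi|\leq\frac{\|\nabla\chi\|}{\sqrt N}\leq\frac{\theta A}{\sqrt{N\tau}}\,\chi.\]
These terms therefore contribute at most $c_0AZ/b'$, which is at most $\eta Z/4$ for small $c_0$.

When $|Y_j|>L'$, we use $|\chi-\chi_j|\leq\chi_j+\chi$. Since $Z\geq(1-\eta/8)\E\chi_j$, the terms $\chi_j$ contribute at most $\eta Z/4$. By Hoeffding's inequality, the fraction of $j$ with $|Y_j|>L'$ exceeds $\eta/4$ with probability at most $e^{-N\eta^2/32}$. Also $\chi\leq e^{2A\theta}Z$ and $\theta\leq\sqrt N$. The terms $\chi$ thus contribute at most $(\eta/4+e^{2A\sqrt N-N\eta^2/32})Z$, which is at most $\eta Z/2$ for large $N$.
\end{proof}

We will control moment generating functions through their derivatives, as in the Herbst argument and in \citet{chatterjee2007}. Since $\theta\mapsto\log\E e^{\theta z}$ is convex and vanishes at zero,
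\begin{equation}\label{eqn:herbst}
\log\E\chi\leq\theta\,\E[z\chi]/\E\chi.
\end{equation}

\begin{lemma}\label{lem:average}
Let $A\geq1$, $\delta\in(0,1)$ and $u\in[0,A]$ be constants. Suppose that $z(D)=\frac1n\sum_jh_j(D)$ is $A$-regular, and that $|h_j|\leq A$ and $\E_jh_j\leq u$ for all $j$. Then $z\leq u+\delta$ is likely.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tilt} with $\eta=\delta/(4A)$ and $\theta=c_0\sqrt{n\tau}$. Then
\[\E[z\chi]\leq\frac1n\sum_j\E[\chi_j\,\E_jh_j]+A\eta\,\E\chi\leq\big(u(1+\eta)+A\eta\big)\E\chi\leq(u+\delta/2)\,\E\chi.\]
By~\eqref{eqn:herbst} and Markov's inequality, $\PP{z>u+\delta}\leq e^{-\theta\delta/2}$.
\end{proof}

\paragraph{Step 3: from leave-one-out residuals to training residuals}
Fix $\delta\in(0,1/8]$, a constant $K\geq1$ and an integer $L\geq1$. A \emph{test function} is a map $\phi:\R^2\to[0,1]$ that is $K$-Lipschitz in each argument and satisfies $\phi(y,t)=0$ for $|t|\geq L$. Set $\eps=1/\lceil K/\delta\rceil$ and $b=\min_{|t|\leq L}p_-(t)$, and define
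\[\phi_y(t)=\phi(y,t),\qquad g_x(t)=\E[\phi(Y,t)\mid X=x],\qquad G(S)=\E_X\big[g_X^-(S,X)\big],\]
where $\E_X$ averages over a fresh covariate. Our goal in Steps 3 and 4 is to show that the following event is likely:
\begin{equation}\label{eqn:goal}
\frac1n\sum_{i=1}^n\phi\big(Y_i,\muh_{-i}(X_i)\big)\leq G(D)+20\delta+C\sh_\tau.
\end{equation}

The link to training residuals is that a nonzero $r_i$ has the same sign as $R_i$, by Lemma~\ref{lem:convex}(ii). Because the response is noisy, a weighted average of these signs recovers the function $g_x$ evaluated at the prediction.

To construct the weights, let $t_k=-L+k\eps$ for $0\leq k\leq2L/\eps$, and let $\Lambda_k$ be the symmetric tent function of height one supported on $[t_{k-1},t_k]$. Put
\[w(x,y)=\sum_{k=1}^{2L/\eps}\big(g_x(t_{k-1})-g_x(t_k)\big)\frac{\Lambda_k(y)}{\E[\Lambda_k(Y)\mid X=x]}.\]
Each denominator is at least $b\eps/2$. Hence $|w|\leq2K/b$, and $w$ is $4K/(b\eps)$-Lipschitz in $y$. The function $T\mapsto\E[w(x,Y)\One{Y>T}\mid X=x]$ agrees with $g_x$ at the grid points and outside $[-L,L]$, and it is monotone between consecutive grid points. Therefore
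\begin{equation}\label{eqn:weights}
\big|\E[w(x,Y)\One{Y>T}\mid X=x]-g_x(T)\big|\leq K\eps\leq\delta\quad\textnormal{for all }T\in\R.
\end{equation}
Let $\sigma(r)=\min\{(r/\tau)_+,1\}$ and $s(r)=(1-|r|/\tau)_+$. With $C_0=2K/b+2/(b\eps)$, define
\[U_\pm(x,y,r)=w(x,y)\sigma(r)\pm C_0s(r).\]

\begin{lemma}\label{lem:onepoint}
Fix $S$ and $x$, write $\psi=\psi_{S,x}$, and let $Y$ have density $p(\cdot\mid x)$. Then
\[\E\,\phi_Y^+(S,x)\leq\E\,U_+(x,Y,\psi(Y))+3\delta,\qquad\E\,U_-(x,Y,\psi(Y))\leq g_x^-(S,x)+3\delta.\]
\end{lemma}

\begin{proof}
Let $T=f(x)$ for a minimizer $f$ for $S$, and let $\bar s=\E s(\psi(Y))$. The function $\psi$ is nondecreasing and $\psi(T)=0$, so $|\sigma(\psi(y))-\One{y>T}|\leq s(\psi(y))$. By~\eqref{eqn:weights},
\begin{equation}\label{eqn:signs}
\big|\E[w(x,Y)\sigma(\psi(Y))]-g_x(T)\big|\leq\delta+(2K/b)\bar s.
\end{equation}
We claim that every $K$-Lipschitz $a:\R\to[0,1]$ vanishing outside $(-L,L)$ satisfies
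\begin{equation}\label{eqn:stiff}
|a^\pm(S,x)-a(T)|\leq2\delta+2\bar s/(b\eps).
\end{equation}
This is trivial if $\bar s\geq b\eps/2$. Otherwise, each subinterval of $[-L,L]$ of length $\eps$ contains a point where $|\psi|\geq\tau/2$. Consider any $t$ with $|a(t)-a(T)|>2\delta$. The segment from $T$ to $t$ meets $[-L,L]$ in an interval of length more than $2\eps$, and $|\psi|$ is nondecreasing along this segment. It follows that $V_{S,x}(t)=\int_T^t\psi\geq\eps\tau/2$. Such a $t$ cannot improve on $T$ in the definition of $a^+$ or $a^-$, which proves~\eqref{eqn:stiff}.

Now apply~\eqref{eqn:stiff} to $a=\phi_y$ and to $a=g_x$, and combine it with~\eqref{eqn:signs}.
\end{proof}

For a data set $S$ of size $N$, let $\bar U_\pm(S)=\frac1N\sum_jU_\pm(X_j,Y_j,r_j)$, using the training residuals of $S$. By Lemma~\ref{lem:convex}(i), these averages are $C/(\tau\sqrt N)$-Lipschitz. They are therefore $C$-regular when $N\tau\geq1$.

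Apply Lemma~\ref{lem:average} to $h_j=\phi_{Y_j}^+(D_{-j},X_j)-U_+(X_j,Y_j,r_j)$. The average of these functions is $C$-regular by Step 1. Since $r_j=\psi_{D_{-j},X_j}(Y_j)$, Lemma~\ref{lem:onepoint} gives $\E_jh_j\leq3\delta$. Using~\eqref{eqn:sandwich}, we conclude that it is likely that
\begin{equation}\label{eqn:half}
\frac1n\sum_{i=1}^n\phi\big(Y_i,\muh_{-i}(X_i)\big)\leq\bar U_+(D)+4\delta\leq\bar U_-(D)+4\delta+2C_0\sh_\tau.
\end{equation}

\paragraph{Step 4: from training residuals to the test point}
To obtain~\eqref{eqn:goal}, it remains to show that $\bar U_-(D)\leq G(D)+15\delta$ is likely. For $q\in\delta\mathbb Z\cap(0,2]$ and a data set $S$ of any size, define
\[z(S)=\min\big\{\bar U_-(S)-q,\ q-G(S)\big\}.\]
If $\bar U_-(D)>G(D)+15\delta$, then $z(D)\geq7\delta$ when $q$ is the smallest multiple of $\delta$ that is at least $G(D)+7\delta$. So it suffices to show, for each fixed $q$, that $z(D)<7\delta$ is likely.

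Choose a constant $A\geq1$ such that $|U_-|\leq A$ and $z$ is $A$-regular at all sample sizes $N\in[n/2,n]$. Take $\eta=\delta/(A+1)$ in Lemma~\ref{lem:tilt}, and let $\theta=c_0\sqrt{n\tau/2}$. Write $\chi=e^{\theta z}$, and let $Z_N=\E\chi(S)$ for an i.i.d.~sample $S$ of size $N$. We will prove that, for $n/2\leq N\leq n$,
\begin{equation}\label{eqn:growth}
Z_N>e^{6\delta\theta}\quad\Longrightarrow\quad Z_{N-1}\geq(1+\delta/2)Z_N.
\end{equation}

Suppose that $Z_N>e^{6\delta\theta}$. By~\eqref{eqn:herbst}, $\E[z\chi]\geq6\delta Z_N$, and hence $\E[\bar U_-\chi]\geq(q+6\delta)Z_N$. Write $\gamma_j=g_{X_j}^-(S_{-j},X_j)$. Lemmas~\ref{lem:tilt} and~\ref{lem:onepoint} give
\[\E[\bar U_-\chi]\leq\frac1N\sum_j\E[\chi_j(\gamma_j+3\delta)]+A\eta Z_N\leq\frac1N\sum_j\E[\chi_j\gamma_j]+4\delta Z_N.\]
Therefore
\begin{equation}\label{eqn:gain}
(q+2\delta)Z_N\leq\frac1N\sum_j\E[\chi_j\gamma_j].
\end{equation}

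Next we delete the $j$th point. Let $f$ be a minimizer for $S_{-j}$, and let $S^\circ=S_{-j}+(X_j,f(X_j))$. If $\gamma_j>0$, then $g_{X_j}(f(X_j))>0$ by~\eqref{eqn:sandwich}. In that case $|f(X_j)|<L$, and so $\chi_j\leq\chi(S^\circ)$. By Lemma~\ref{lem:convex}(iv) and~\eqref{eqn:sandwich},
\[\bar U_-(S^\circ)\leq\bar U_-(S_{-j})+2A/N,\qquad G(S^\circ)\geq G(S_{-j}).\]
Thus $z(S^\circ)\leq z(S_{-j})+2A/N$, and in all cases
\[\chi_j\gamma_j\leq e^{2A\theta/N}\chi(S_{-j})\gamma_j.\]
Since $X_j$ is independent of $S_{-j}$,
\[\E[\chi(S_{-j})\gamma_j]=\E[\chi(S_{-j})G(S_{-j})]\leq qZ_{N-1}+1.\]
The last inequality holds because $G\leq1$, and because $G>q$ forces $\chi<1$. Substituting into~\eqref{eqn:gain} gives
\[e^{-2A\theta/N}(q+2\delta)Z_N\leq qZ_{N-1}+1.\]
When $n\tau$ is large, the left side is at least $(q+3\delta/2)Z_N$, and $1\leq\delta Z_N/2$. Hence $(q+\delta)Z_N\leq qZ_{N-1}$. As $q\leq2$, this proves~\eqref{eqn:growth}.

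If $Z_n>e^{6\delta\theta}$, then iterating~\eqref{eqn:growth} gives $Z_{\lceil n/2\rceil}\geq(1+\delta/2)^{\lfloor n/2\rfloor}$. This is impossible for large $n$, since $z\leq2$ and $\theta\leq\sqrt n$. So $Z_n\leq e^{6\delta\theta}$, and Markov's inequality gives $\PP{z(D)\geq7\delta}\leq e^{-\delta\theta}$. Together with~\eqref{eqn:half}, this shows that~\eqref{eqn:goal} is likely.

\paragraph{Step 5: choosing test functions}
It is enough to prove (a) and (b) with each occurrence of $\delta$ multiplied by a factor depending only on $\bar p$, since we can then rescale $\delta$. Choose $L_0$ with $\int_{|t|>L_0}p_+\leq\delta$, and an integer $L\geq L_0+M+1$. By Hoeffding's inequality, it is likely that at most $2\delta n$ responses have $|Y_i|>L_0$. Call $i$ \emph{ordinary} if $|Y_i|\leq L_0$ and $|R_i|\leq M$. For ordinary $i$ we have $|\muh_{-i}(X_i)|\leq L_0+M$.

For (a), let $J'$ range over the finitely many closed intervals with endpoints in $\delta\mathbb Z\cap[-M-1,M+1]$. Apply~\eqref{eqn:goal} to each of the test functions
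\[\phi(y,t)=\min\{(L-|t|)_+,1\}\cdot\big(1-\operatorname{dist}(y-t,J')/\delta\big)_+.\]
Given a nonempty interval $J\subseteq[-M,M]$, take the smallest $J'$ containing it. Every ordinary $i$ with $R_i\in J$ contributes $1$ to the sum in~\eqref{eqn:goal}. The test error has conditional density at most $\bar p$, so by~\eqref{eqn:sandwich},
\[G(D)\leq\E\big[\phi(Y_{n+1},\muh(X_{n+1}))\mid D\big]\leq\PPst{Y_{n+1}-\muh(X_{n+1})\in J}{D}+4\bar p\,\delta.\]
This proves (a), with error $(22+4\bar p)\delta+C\sh_\tau$.

For (b), consider the tents $a_k(t)=(1-|t-k\delta|/\delta)_+$ for integers $k$ with $|k\delta|\leq L_0+M+\delta$, and let $k_0$ be their number. Their sum is at most $1$, and it equals $1$ for $|t|\leq L_0+M$. Apply~\eqref{eqn:goal} to each $\phi(y,t)=a_k(t)$ with $\delta/k_0$ in place of $\delta$, and sum over $k$. It is likely that
\[\E_X\sum_ka_k^-(D,X)\geq1-\lh_M-22\delta-C\sh_\tau.\]
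Since $\sum_ka_k^-(D,x)\leq1$, the set $B$ of $x$ at which this sum is below $1/2$ then has probability at most $2\lh_M+44\delta+C\sh_\tau$.

Let $o_{jk}(x)$ be the oscillation of $a_k^-(D,x)$ as $Y_j$ ranges over $[-L,L]$. Suppose that $x\notin B$, that $j$ is ordinary, and that $\sum_ko_{jk}(x)<1/2$. Then $a_k^-(D,x)>o_{jk}(x)$ for some $k$. So $a_k^-(\cdot,x)$ is positive both at $D$ and at $D_{-j}+(X_j,\muh_{-j}(X_j))$. The functions $\muh$ and $\muh_{-j}$ are minimizers for these two data sets. By~\eqref{eqn:sandwich}, $a_k$ is positive at both $\muh(x)$ and $\muh_{-j}(x)$, and these values differ by less than $2\delta$. Writing $h_j=\E_X\sum_ko_{jk}(X)$ and $z=\frac1n\sum_jh_j$, we obtain from Markov's inequality
\begin{equation}\label{eqn:stability}
\frac1n\sum_j\PPst{|\muh(X_{n+1})-\muh_{-j}(X_{n+1})|>2\delta}{D}\leq3\lh_M+46\delta+C\sh_\tau+2z.
\end{equation}

It remains to bound $z$, which is $C$-regular by Step 1. Let $W_j=\E_X\sum_k|\partial_ja_k^-(D,X)|$. Then $h_j\leq\int_{-L}^LW_j\,dy_j$, and $\frac1n\sum_jW_j\leq C/\sqrt{n\tau}$ almost everywhere. Apply Lemma~\ref{lem:tilt} to $z$, with $\eta=\delta/(2k_0)$ and $\theta=c_0\sqrt{n\tau}$. Since $\chi_j$ does not depend on $Y_j$, and $\chi_j\leq\chi$ when $|Y_j|\leq L$, we have $\E[\chi_jh_j]\leq\E[\chi W_j]/b$. For large $n\tau$, therefore,
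\[\E[z\chi]\leq\Big(\frac C{\sqrt{n\tau}}+k_0\eta\Big)\E\chi\leq\delta\,\E\chi.\]
By~\eqref{eqn:herbst} and Markov's inequality, $z\leq2\delta$ is likely. Combining this with~\eqref{eqn:stability} proves (b). \qed

\section{Summary}

For convex regression with noise satisfying~\eqref{eqn:noise}, the stability that justifies the jackknife need not be assumed. It holds, together with conditional coverage, when the observed residuals show neither near-interpolation nor many large errors, apart from an event of probability $Ce^{-c\sqrt{n\tau}}$. The exponent is optimal in the range of Theorem~\ref{thm:lower}, and it determines how large a model search the leave-one-out residuals can support.

We have not tracked how the constants depend on $\delta$ and $M$, so the results give the rate rather than a numerical bound for a given data set. The penalties in Theorem~\ref{thm:lower} are designed to be adversarial. It would be useful to know which familiar penalties achieve the holdout exponent $n$ for all covariate distributions.

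\appendix

\section{Additional proofs}\label{sec:appendix}

\subsection{Proof of Corollary~\ref{cor:coverage}}

The first claim is Theorem~\ref{thm:main}(a) with $J=[-\qh_\alpha,\qh_\alpha]$. For the other two we may assume $k_\alpha\leq n$, since otherwise $\alpha<1/n$ and both coverages equal one.

Condition on $D$, and let $\Psi$ be the distribution function of $E=|Y_{n+1}-\muh(X_{n+1})|$. It is $2\bar p$-Lipschitz, so $\Psi(E)$ is uniform on $[0,1]$. Apply Theorem~\ref{thm:main}(a) to a half-line and to its complement, each intersected with $[-M,M]$. This shows that the empirical law of the $R_i$ and the law of the test error differ by at most $\Delta$ on each half-line. Hence both $\frac1n\#\{i:|R_i|\leq t\}$ and $\frac1n\#\{i:|R_i|<t\}$ are within $2\Delta$ of $\Psi(t)$. Taking $t=\qh_\alpha$ gives the bound for the jackknife.

Call $x$ typical if $|\muh_{-i}(x)-\muh(x)|>\delta$ for at most $n\sqrt\Delta$ indices $i$. By Theorem~\ref{thm:main}(b), $X_{n+1}$ is typical with probability at least $1-\sqrt\Delta$. Suppose that it is. If the jackknife+ misses $Y_{n+1}$, then $|R_i|<E+\delta$ for at least $k_\alpha-n\sqrt\Delta$ indices, and so
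\[\Psi(E)\geq1-\alpha-\sqrt\Delta-2\Delta-2\bar p\,\delta.\]
If the jackknife+ covers $Y_{n+1}$, consider the upper endpoint when $Y_{n+1}\geq\muh(X_{n+1})$ and the lower endpoint otherwise. We find that $|R_i|<E-\delta$ for at most $k_\alpha-1+n\sqrt\Delta$ indices, and so
\[\Psi(E)\leq1-\alpha+1/n+\sqrt\Delta+2\Delta+2\bar p\,\delta.\]
The bound for the jackknife+ follows because $\Psi(E)$ is uniform. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We first describe the idea. The counterexamples of \citet{barber2021} and \citet{bian2023} use parities and modular sums of the data. We would like to use a similar checksum, so that a withheld response can be recovered approximately from the other points. A convex algorithm can do this only if the recovery is insensitive to small Euclidean perturbations of the responses. Rounding the responses to a fixed grid fails this requirement, because many responses lie near a grid boundary. We therefore use two interleaved grids, together with a binary word that selects the grid for each coordinate. The word is recovered from a random codebook by decoding with a likelihood margin, in the spirit of \citet{forney1968}. The margin needed is of order $\sqrt{n\lambda}$, and this determines the exponent.

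Let $h=\eps/6$, and choose $L\geq2$ with $\PP{|Y|>L-2}\leq\alpha/2$. Put
\[\gamma=16\lambda,\qquad\kappa=\sqrt{n\gamma}\geq(\log n)^{7/2},\]
and choose $\lambda_0$ so that $\gamma\leq\min\{1/24,\,h/(4L)\}$. Let $H$ be a large integer, to be fixed in Step 3. In Steps 1--3 the constants $C,C_1,C_2$ depend only on $h$ and $L$, and not on $H$. Throughout, $n$ is large in terms of $h,L,H$.

We identify the covariate values with $\{1,\dots,d\}$. A training set with distinct covariates and nonzero responses is identified with the vector $y\in\R^d$ that has $y_{X_i}=Y_i$ and zeros elsewhere. Let $\mathcal Y$ be the set of such vectors that lie in $[-n,n]^d$ and have $|Y_i|\leq L-2$ for at least $k_\alpha$ indices $i$. Then $\PP{D\in\mathcal Y}\to1$.

\paragraph{Step 1: two interleaved grids}
For $e\in\{0,1\}$, the \emph{gaps} of $e$ are the open intervals of radius $h/8$ centered at the points $h(2j+e+\frac12)$, $j\in\mathbb Z$. The \emph{bins} of $e$ are the closed intervals between consecutive gaps. Bins have length less than $2h$, and distinct bins of $e$ are at least $h/4$ apart.

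Fix a smooth $2h$-periodic function $\zeta_e:\R\to[0,1]$ that vanishes on the gaps of $e$ and equals $1$ at distance at least $h/4$ from their centers. At every point at least one of $\zeta_0,\zeta_1$ equals $1$, and near zero both do. Define
\[k_e=\frac1{\zeta_e+1/(2\log n)},\qquad\pi_e=\frac{\exp(-k_e)}{\exp(-k_0)+\exp(-k_1)},\qquad\ell_e=\log(2\pi_e).\]
Then $\ell_e=0$ near zero, and $\pi_e\leq\exp(1-k_e)$. In particular $\pi_e\leq3/n^2$ on the gaps of $e$. We also have $1/2\leq k_e\leq2\log n$, $|k_e'|\leq Ck_e^2$ and $|k_e''|\leq Ck_e^3$. Writing $\E_\pi$ and $\operatorname{Var}_\pi$ for the mean and variance over $e\sim\pi$, we have
\[\ell_e'=-k_e'+\E_\pi k',\qquad\ell_e''=-k_e''+\E_\pi k''-\operatorname{Var}_\pi(k').\]
Since $t^4\exp(-t)$ is bounded for $t\geq0$, it follows that
\begin{equation}\label{eqn:ell}
|\ell_e|\leq2\log n,\quad|\ell_e'|\leq C(\log n)^2,\quad|\ell_e''|\leq C(\log n)^3,\quad\E_\pi(\ell')^2\leq C_1.
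\end{equation}

\paragraph{Step 2: a random code}
For a word $\omega\in\{0,1\}^d$, define the score $W_\omega(y)=\sum_x\ell_{\omega_x}(y_x)$. Say that $\omega$ \emph{fits} $y\in\mathcal Y$ if every $y_x$ lies in a bin of $\omega_x$ and $\|\nabla W_\omega(y)\|^2\leq4C_1n$. The product of these $d$ bins is then the \emph{box} of $y$ under $\omega$.

For each word, consider the boxes that meet $[-n,n]^d$. At most $n^2$ bins are available in each coordinate, so at most $(dn^2)^H=n^{5H}$ boxes differ from a given box in at most $H$ coordinates, counting the box itself. We can therefore color the boxes greedily with $n^{5H}$ colors so that distinct boxes of the same color differ in more than $H$ coordinates. Fix such a coloring for each word.

A \emph{code} is a finite list of words together with one color. A vector $y\in\mathcal Y$ is \emph{decodable} if some word $\omega$ on the list fits $y$, the box of $y$ under $\omega$ has the chosen color, and
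\[W_\omega(y)\geq W_{\omega'}(y)+H\kappa\quad\textnormal{for every other entry $\omega'$ of the list}.\]

\begin{lemma}\label{lem:code}
There is a random code under which each fixed $y\in\mathcal Y$ is decodable with probability at least $\exp(-(H+1)\kappa)$.
\end{lemma}

\begin{proof}
Scores on $\mathcal Y$ have magnitude at most $2n\log n$, so their integer parts lie in a fixed set of at most $n^2$ integers. Draw $t$ uniformly from this set. Then draw $\lceil\exp(t-H\kappa)/2\rceil$ independent uniform words, and an independent uniform color.

Fix $y$. Let $\Pi$ be the law on words under which the coordinates are independent and $\omega_x=e$ with probability $\pi_e(y_x)$. Its density with respect to the uniform law is $\exp(W_\omega(y))$. By Step 1 and Markov's inequality, a word drawn from $\Pi$ fits $y$ with probability at least $1-3/n-1/4\geq1/2$. So there is an integer $t(y)$ with
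\[\Pi\big\{\omega\textnormal{ fits }y,\ \lfloor W_\omega(y)\rfloor=t(y)\big\}\geq1/(2n^2).\]

Condition on $t=t(y)$, which has probability at least $n^{-2}$. A uniform word lies in the displayed set with probability at least $\exp(-t-1)/(2n^2)$. By Markov's inequality, a uniform word has score above $t-H\kappa$ with probability at most $\exp(H\kappa-t)$. Thus, for any given entry of the list, all other entries have score at most $t-H\kappa$ with probability at least $1/2$. The events that different entries win in this way are disjoint. Summing over the entries, some word fits $y$ with the required margin with probability at least $\exp(-H\kappa-1)/(8n^2)$.

The color is correct with probability $n^{-5H}$. The lemma follows because $\kappa/\log n\to\infty$.
\end{proof}

\paragraph{Step 3: realizing a code by a convex penalty}
Fix a code. For $e\in\{0,1\}$, let
\[G_e(t)=\frac\gamma2t^2+\frac\gamma\kappa\ell_e(t).\]
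By~\eqref{eqn:ell} and the lower bound on $\kappa$, we have $\gamma/2\leq G_e''\leq2\gamma$. Also $G_e'(0)=0$.

For a bin $Q$ of $e$ contained in $[-L,L]$, let $v_{e,Q}$ be the continuously differentiable function that equals $G_e$ on $Q$ and has second derivative $1/2$ outside $Q$. For every other bin, let $v_{e,Q}=G_e$. In both cases $v_{e,Q}\geq G_e$, and $v_{e,Q}''\in[\gamma/2,1/2]$ almost everywhere.

Let $T_{e,Q}$ be the minimizer of $v_{e,Q}$. It equals $0$ if $0\in Q$ or $Q\not\subseteq[-L,L]$, and otherwise it lies between $0$ and $Q$. If $Q\subseteq[-L,L]$, then $|G_e'|\leq2\gamma L$ on $Q$, so $T_{e,Q}$ is within $4\gamma L\leq h$ of $Q$. Consequently, for every bin,
\begin{equation}\label{eqn:bump}
v_{e,Q}-G_e\leq4\gamma^2L^2\quad\textnormal{and}\quad|v_{e,Q}'-G_e'|\leq2\gamma L\quad\textnormal{at the point }T_{e,Q}.
\end{equation}

Let $y$ be decodable, with word $\omega$ and box $\prod_xQ_x$. Put $\Phi(u)=\sum_xv_{\omega_x,Q_x}(u_x)$ for $u\in\R^d$. We associate $n+1$ \emph{anchors} with $y$. One is $y$ itself. Each of the others is obtained by replacing one nonzero coordinate $y_x$ by $T_{\omega_x,Q_x}$, and it represents the data set with that point withheld. For an anchor $a$ located at $u_a\in\R^d$, set
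\[\Phi_a=\Phi(u_a),\qquad r_a=\nabla\Phi(u_a),\qquad\beta_a=u_a-r_a.\]
Note that $r_a$ vanishes outside the support of $y$, and also at the replaced coordinate if there is one.

We claim that any two anchors $a,b$, possibly from different vectors $y$, satisfy
\begin{equation}\label{eqn:interpolation}
\Phi_b-\Phi_a-r_a^\top\xi\ \geq\ \frac34\|r_b-r_a\|^2+\frac\gamma{16}\|\xi\|^2,\qquad\textnormal{where }\xi=u_b-u_a.
\end{equation}
If $a$ and $b$ have the same word and box, they share the function $\Phi$. The bounds on its curvature show that the left side is at least $\|r_b-r_a\|^2$ and at least $\frac\gamma4\|\xi\|^2$. Averaging these with weights $3/4$ and $1/4$ gives~\eqref{eqn:interpolation}.

Otherwise, let $\omega$ and $\omega'$ be the words of $a$ and $b$. The function $u\mapsto\sum_xG_{\omega_x}(u_x)=\frac\gamma2\|u\|^2+\frac\gamma\kappa W_\omega(u)$ is $\gamma/2$-strongly convex. By~\eqref{eqn:bump}, the left side of~\eqref{eqn:interpolation} is therefore at least
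\[\frac\gamma\kappa\big(W_{\omega'}(u_b)-W_\omega(u_b)\big)+\frac\gamma4\|\xi\|^2-2\gamma L\|\xi\|-4\gamma^2L^2.\]
Since $\gamma/\kappa=\sqrt{\gamma/n}$, the definition of fitting and the bounds~\eqref{eqn:ell} and~\eqref{eqn:bump} give, for every anchor,
\[\|r_a-\gamma u_a\|\leq2\gamma L+\sqrt{\gamma/n}\,\big(2\sqrt{C_1n}+C(\log n)^2\big)\leq C\sqrt\gamma.\]
As $\gamma\leq1/24$, this implies $\frac34\|r_b-r_a\|^2\leq\frac\gamma{16}\|\xi\|^2+C\gamma$. We also have $2\gamma L\|\xi\|\leq\frac\gamma{16}\|\xi\|^2+16\gamma L^2$. So the left side of~\eqref{eqn:interpolation} minus the right side is at least
\[\gamma\left(\frac{W_{\omega'}(u_b)-W_\omega(u_b)}\kappa+\frac{\|\xi\|^2}{16}-C_2\right).\]
If $\omega\neq\omega'$, the first fraction is at least $H-8(\log n)/\kappa\geq H-1$, because replacing one coordinate changes each score by at most $4\log n$. If $\omega=\omega'$, the two boxes are distinct and have the same color, so $\|\xi\|^2\geq(H-2)h^2/16$. We now fix $H$ large enough that the display is nonnegative in both cases. This proves~\eqref{eqn:interpolation}.

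We finish with the standard construction of convex interpolation \citep[see][]{taylor2017}. Let $c_a=\Phi_a-\|r_a\|^2/2$. By~\eqref{eqn:interpolation},
\begin{align*}
c_b-c_a-r_a^\top(\beta_b-\beta_a)&=\Phi_b-\Phi_a-r_a^\top\xi-\tfrac12\|r_b-r_a\|^2\\
&\geq\tfrac14\|r_b-r_a\|^2+\tfrac\gamma{16}\|\xi\|^2\ \geq\ \tfrac\lambda2\|\beta_b-\beta_a\|^2.
\end{align*}
Define
\[\Pen(\beta)=\sup_a\Big\{c_a+r_a^\top(\beta-\beta_a)+\frac\lambda2\|\beta-\beta_a\|^2\Big\},\]
or $\Pen(\beta)=\frac\lambda2\|\beta\|^2$ if there are no anchors. The anchors form a bounded family, so this function is finite. It is $\lambda$-strongly convex, and we may add a constant to make it nonnegative. At $\beta=\beta_a$ the supremum is attained by $a$, so $r_a$ is a subgradient of $\Pen$ at $\beta_a$.

For the data set represented by $a$, the gradient of the squared loss at $\beta_a$ is exactly $-r_a$. Hence $\beta_a$ is the unique fit for that data set.

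\paragraph{Step 4: computing the coverage}
Suppose that $D$ is decodable. Reading off the coordinates of the vectors $\beta_a$, we find that for $x=X_i$,
\[r_i=G'_{\omega_x}(Y_i),\qquad\muh_{-i}(X_i)=T_{\omega_x,Q_x}.\]
Thus $|r_i|\geq\gamma|Y_i|/2=8\lambda|Y_i|$ and $|R_i|\leq|Y_i|$. If $|Y_i|\leq L-2$, then $Q_x\subseteq[-L,L]$ and $|R_i|\leq3h$. By the definition of $\mathcal Y$, this gives $\qh_\alpha\leq3h=\eps/2$.

All $n+1$ fits vanish at covariate values that do not occur in $D$. At those values both intervals equal $[-\qh_\alpha,\qh_\alpha]$. Their conditional coverage is therefore at most $\eps/\sqrt{2\pi}+n/d\leq\eps$.

By Lemma~\ref{lem:code} and Fubini's theorem, some fixed code makes $D$ decodable with probability at least $\frac12\exp(-(H+1)\kappa)$. Since $\kappa=4\sqrt{n\lambda}$, this proves (a).

For (b), draw $\lceil n\exp((H+1)\kappa)\rceil$ independent codes. A fixed $y\in\mathcal Y$ is decodable for none of them with probability at most $\exp(-n)$. So there is a fixed list of codes for which, with probability $1-o(1)$, the shortest jackknife interval has length at most $\eps$. Since $Y_{n+1}$ is standard normal and independent of this interval, its marginal coverage is at most $\eps/\sqrt{2\pi}+o(1)\leq\eps$. \qed

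\subsection{Proof of Corollary~\ref{cor:exact}}

The lower bound is Theorem~\ref{thm:lower}(a) with $\eps=1-\alpha-\delta$.

For the upper bound, take $\lambda\leq1$. The vector $r_jX_j$ is a subgradient at $\widehat\beta$ of the objective for $D_{-j}$, which is $\lambda$-strongly convex. Hence $\|\widehat\beta-\widehat\beta_{-j}\|\leq|r_j|/\lambda$, and so $|R_j|\leq2|r_j|/\lambda$.

Let $C_*\geq1$ be the constant of Theorem~\ref{thm:main} for $\delta/3$ and $M$, with $p_\pm$ equal to the standard normal density. Put $\tau=c_1\lambda$, where $c_1\in(0,1]$ satisfies $8\bar p\,c_1\leq\delta/(12C_*)$. The functions $h_j=(1-|r_j|/(2\tau))_+$ satisfy
\[\E_jh_j\leq\E_j\One{|R_j|<4c_1}\leq8\bar p\,c_1.\]
Their average is $1$-regular when $n\tau\geq1$, by Lemma~\ref{lem:convex}(i). By Lemma~\ref{lem:average}, it is likely that
\[\sh_\tau\leq\frac2n\sum_jh_j\leq\frac\delta{3C_*}.\]
On this event and the event of Theorem~\ref{thm:main}, Corollary~\ref{cor:coverage} shows that $\qh_\alpha\leq M$ implies $\covj_\alpha(D)\geq1-\alpha-2\delta/3$. The total failure probability is at most $Ce^{-c\sqrt{n\lambda}}$. Since $n\lambda\geq(\log n)^7$, the factor $C$ can be absorbed into the exponent for large $n$. \qed

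\end{document}
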